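\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calh}{\mathcal H}
\newcommand{\cald}{\mathcal D}
\newcommand{\cala}{\mathcal A}
\newcommand{\calb}{\mathcal B}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}

\title{Kernel quadrature with nodes inside and outside the support of the measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a kernel quadrature rule can gain by sampling the integrand where the measure vanishes. For kernels of Sobolev smoothness $\tau$ on $\R^d$, we bound the best error attainable with nodes in the support by a tail sum of the best errors attainable with arbitrary nodes.

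The bound holds for every compactly supported signed measure, with constants independent of the measure. It shows that outside nodes never improve the algebraic order of convergence, up to a factor $\sqrt{\log n}$ if $\tau-d/2$ is an integer. For $d\geq2$ and non-integer $\tau-d/2>1$ the tail sum is optimal for every prescribed error sequence.

At a single accuracy $\varepsilon$, in contrast, outside nodes can reduce the number of samples by a power of $\varepsilon$. For $\tau>3/2$ we show that the exact exponent is $(d-1)/(\tau-1/2)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $K$ be a kernel on $\R^d$ whose native space $\calh$ is norm equivalent to the Sobolev space $W_2^\tau(\R^d)$, $\tau>d/2$, and let $\mu$ be a finite signed measure with compact support $S$. For a set $\Omega\subset\R^d$ of admissible nodes, the smallest worst-case error with which $\mu(f):=\int f\,d\mu$ can be computed from $n$ samples is
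\begin{align*}
e_n(\mu,\Omega):=\inf_{x_i\in\Omega,\ w_i\in\R}\ \sup_{\|f\|_{\calh}\leq1}\Big|\mu(f)-\sum_{i=1}^n w_if(x_i)\Big|.
\end{align*}
Our aim is to compare $e_n(\mu,S)$ with the unrestricted error $e_n(\mu):=e_n(\mu,\R^d)$.

The question comes from two experiments of Santin, Karvonen and Haasdonk \cite{SKH}. In the first one (Section 7.1 there), their greedy algorithm puts some nodes where the density is zero. They expect an optimal algorithm to stay in the support, and suggest that these nodes may be due to an inexact Riesz representer. In the second one (Section 7.4), they compress a Monte Carlo rule and admit only its own nodes. It is thus natural to ask whether anything is lost by never leaving the support. Moving each node to the nearest point of $S$ does not answer this, since accurate rules rely on cancellations that such a move destroys.

Write $s:=\tau-d/2$. Our main result (Theorem \ref{th:main}) states that for $s\notin\N$ there is a constant $C\in\N$, depending only on the kernel, such that
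\begin{align}\label{eq:intro}
e_{Cm}(\mu,S)\leq\frac{C}{\sqrt m}\sum_{n\geq m}\frac{e_n(\mu)}{\sqrt n}\qquad\text{for all $\mu$ and all $m\in\N$.}
\end{align}
Hence any algebraic order of convergence that is attainable with arbitrary nodes is attainable with nodes in the support. Nothing is assumed about the sign of $\mu$ or the geometry of $S$. If $\mu$ is itself a quadrature rule, then $C$ is independent of its size, of its weights and of the separation of its nodes. The condition $s\notin\N$ includes the Wendland kernels and the Mat\'ern kernels of half-integer order. For $s\in\N$ we lose the square root of a logarithm.

We then show in two ways that the tail in \eqref{eq:intro} cannot be dropped. First, for $d\geq2$ and non-integer $s>1$, the right hand side is attained up to constants for every prescribed error sequence, already by positive measures (Theorem \ref{th:sharp}). In the same range, \eqref{eq:intro} fails completely for functionals that are not measures (Proposition \ref{prop:nonmeasure}). Second, suppose we know only that $n$ arbitrary nodes reach the accuracy $\varepsilon$ for a normalized measure. Then $O(n\varepsilon^{-p})$ nodes in the support reach the accuracy $O(\varepsilon)$ for any $p>(d-1)/(\tau-1/2)$ (Theorem \ref{th:single}). This exponent cannot be lowered if $\tau>3/2$ (Theorem \ref{th:single_lower}), which is always the case for $d\geq3$.

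Many error bounds for nodes in the support are known. The greedy algorithm of \cite{SKH} gives the order $n^{-1/2}$. Building on \cite{LiSiegel}, Karvonen and Santin \cite{KS} recently obtained the order $n^{-\tau/d}$ for the $f$-greedy algorithm, for all signed measures and without regularity of the domain. For probability measures, thinning \cite{DM} and subsampling \cite{HOL,NSU} give bounds in terms of the smoothness of the kernel or the spectrum of its integral operator. These results do not compare the error with that of the best unrestricted rule for the same measure, which may be much smaller. We are not aware of an earlier comparison of this kind. Tail sums resembling \eqref{eq:intro} occur in a different problem, the comparison of sampling numbers with widths \cite{DKU,KPUU}.

The proof of \eqref{eq:intro} relies on two theorems of Fefferman on the Whitney extension problem in H\"older spaces \cite{Fef05,Fef09}. One of them, the existence of extension operators of bounded depth, is known to fail in Sobolev spaces \cite{FIL}. Our observation is that one can pass from $\calh$ to a H\"older space at the cost of a factor $\sqrt n$, move the nodes there, and recover the same factor on the way back.

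Section \ref{sec:background} collects the tools. We prove \eqref{eq:intro} in Section \ref{sec:convergence} and its optimality in Section \ref{sec:optimality}. Section \ref{sec:single} treats a single accuracy.

\section{Kernels, quadrature errors and H\"older spaces}\label{sec:background}

A \emph{measure} is always a finite signed Borel measure with compact support, regarded as an element of $\calh'$. A \emph{rule} is a measure with finite support. We use the notation $e_n(L,\Omega)$ for any $L\in\calh'$. If $v_L$ is the Riesz representer of $L$ and $\Pi_X$ is the orthogonal projector onto $V(X):=\mathrm{span}\{K(\cdot,x):x\in X\}$, then the weight-optimal rule on a finite set $X$ has error
\begin{align}\label{eq:fooling}
\|v_L-\Pi_Xv_L\|_{\calh}=\sup\{|L(f)|:\ \|f\|_{\calh}\leq1,\ f|_X=0\},
\end{align}
see \cite[Section 2]{SKH}. We write $a\lesssim b$ if $a\leq Cb$ with $C$ depending only on $K$.

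\begin{rem}[Bounded domains]
The squared dual norm of a measure $\lambda$ is $\iint K\,d\lambda\,d\lambda$, so it does not change when $K$ is restricted to a set containing $\supp\lambda$. Working on $\R^d$ is thus no restriction. The $L_q(\Omega)$-continuous functionals of \cite{SKH} are bounded in the uniform norm, hence they are measures on $\overline\Omega$, and all of them are covered.
\end{rem}

Write $s=k+\sigma$ with $k\in\N_0$ and $0<\sigma\leq1$. Let $C^s$ be the space of functions on $\R^d$ whose derivatives up to order $k$ are bounded and whose derivatives of order $k$ are H\"older continuous with exponent $\sigma$. We denote by $T_yg$ the Taylor polynomial of degree $k$ of $g$ at $y$. For a finite set $E$ and a measure $\lambda$ we set
\begin{align*}
\|f\|_{C^s(E)}:=\inf\{\|g\|_{C^s}:g=f\text{ on }E\},\qquad
\|\lambda\|_*:=\sup\{|\lambda(g)|:\|g\|_{C^s}\leq1\}.
\end{align*}
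The following theorem is the only deep result that we use. Its first part is the finiteness principle conjectured by Yu.~Brudnyi and Shvartsman. See also \cite{Luli} and the summary in \cite[Sections 1.2, 1.3]{Bru}.

\begin{theorem}[Finiteness principle and bounded depth \cite{Fef05,Fef09}]\label{th:fefferman}
There are $D\in\N$ and $c_F>0$, depending only on $s$ and $d$, such that for every finite set $E\subset\R^d$:
\begin{enumerate}[a)]
\item $\|f\|_{C^s(E)}\leq c_F\max\{\|f\|_{C^s(Z)}:Z\subset E,\ |Z|\leq D\}$ for all $f\in\R^E$.
\item There is a linear map $\mathcal E:\R^E\to C^s$ with $(\mathcal Ef)|_E=f$ and $\|\mathcal Ef\|_{C^s}\leq c_F\|f\|_{C^s(E)}$ such that, for each $y\in\R^d$, the functional $f\mapsto(\mathcal Ef)(y)$ is a rule with at most $D$ nodes.
\end{enumerate}
\end{theorem}

We also use Maurey's argument \cite{Pisier}. If a random element of a Hilbert space has norm at most $\rho$, then the average of $m$ independent copies has variance at most $\rho^2/m$. Hence some average of $m$ of its values lies within $\rho m^{-1/2}$ of its mean.

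Fix an integer $M>\tau$, and let $\PP$ be the space of polynomials of degree less than $M$. For $j\geq0$ let $\cald_j$ consist of the cubes $2^{-j}(\nu+[0,1)^d)$, $\nu\in\mathbb Z^d$. For $R\in\cald_j$, let $2R$ and $R^*$ be the closed concentric cubes with $2$ and $7$ times the side length, and put
\begin{align*}
\osc_R(f):=\min_{P\in\PP}\|f-P\|_{L_\infty(R^*)}.
\end{align*}
Let $\{\varphi_R\}_{R\in\cald_j}$ be a smooth nonnegative partition of unity with $\supp\varphi_R\subset2R$, obtained by scaling and translating one function. We also fix a smooth function $\psi$ with $\psi(0)=1$ and support in $\{|x|\leq1/8\}$.

An \emph{atom of level} $j\geq0$ is a smooth function $a$, supported in a ball of radius $\lesssim2^{-j}$, with $\|\partial^\alpha a\|_\infty\lesssim2^{j(|\alpha|-s)}$ for $|\alpha|\leq M$. The next two propositions are standard in the theory of function spaces (see e.g.\ \cite{Triebel}). We include short proofs of the versions that we need.

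\begin{prop}[Sums of atoms]\label{prop:atoms}
If the supports of the atoms $a_i$ have bounded overlap within each level, then $\|\sum_ic_ia_i\|_{\calh}^2\lesssim\sum_ic_i^2$.
\end{prop}
\begin{proof}
Let $u_j$ be the part of the sum on level $j$, and $b_j$ the $\ell_2$-norm of its coefficients. Then $\|u_j\|_{W_2^t}\lesssim2^{j(t-\tau)}b_j$ for $t=0$ and $t=M$, and thus for all $t\in[0,M]$. For $\eta:=\min\{\tau,M-\tau\}$ and $i\leq j$ we get
\begin{align*}
|\langle u_i,u_j\rangle_{W_2^\tau}|\leq\|u_i\|_{W_2^{\tau+\eta}}\|u_j\|_{W_2^{\tau-\eta}}\lesssim2^{-\eta(j-i)}b_ib_j .
\end{align*}
Summing over $i$ and $j$ gives the claim.
\end{proof}

\begin{prop}[Local smoothness]\label{prop:local}
Let $\|f\|_{\calh}\leq1$.
\begin{enumerate}[a)]
\item If $s\notin\N$, then $\|f\|_{C^s}\lesssim1$. If $s\in\N$, $0<h\leq1$, and $E$ is a finite $h$-separated set, then $\|f\|_{C^s(E)}\lesssim\sqrt{\log(2/h)}$.
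\item If $s\notin\N$ and $|z_i|\leq2^{1-i}$, then $\sum_{i\geq1}4^{is}|f(z_i)-T_0f(z_i)|^2\lesssim1$.
\item $\sum_{j\geq0}\sum_{R\in\cald_j}4^{js}\osc_R(f)^2\lesssim1$.
\end{enumerate}
\end{prop}
\begin{proof}
Write $f=\sum_{l\geq0}f_l$ by restricting $\hat f$ to the unit ball and to the shells $2^{l-1}\leq|\omega|<2^l$. The numbers $b_l:=\|f_l\|_{W_2^\tau}$ satisfy $\sum_lb_l^2\lesssim1$, and $\|\partial^\alpha f_l\|_{L_2}\lesssim2^{l(|\alpha|-\tau)}b_l$ for each fixed $\alpha$. The scaled Sobolev inequality on each cube gives
\begin{align}\label{eq:PP}
\sum_{R\in\cald_l}\|\partial^\alpha f_l\|_{L_\infty(R)}^2\lesssim4^{l(|\alpha|-s)}b_l^2,\qquad|\alpha|\leq M.
\end{align}

a) The first claim is the Sobolev embedding. For the second let $2^{-I}\leq h<2^{1-I}$ and $F:=\sum_{l\leq I}f_l$. By \eqref{eq:PP}, $\|F\|_{C^s}\lesssim\sum_{l\leq I}b_l\lesssim\sqrt{I+1}$ and $\|f-F\|_\infty\lesssim h^s$. The function $\sum_{x\in E}(f-F)(x)\,\psi((\cdot-x)/h)$ equals $f-F$ on $E$ and has $C^s$-norm $\lesssim1$.

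b) We estimate the Taylor remainder of $f_l$ by its derivatives of order $k+1$ if $l\leq i$, and of order $k$ if $l>i$. This gives $2^{is}|f_l(z_i)-T_0f_l(z_i)|\lesssim2^{-\eta|l-i|}b_l$ with $\eta:=\min\{\sigma,1-\sigma\}>0$. Now apply Young's convolution inequality.

c) We approximate $f_l$ on $R^*$ by zero if $l\geq j$, and by a Taylor polynomial of degree $M-1$ if $l<j$. In the second case each cube of $\cald_l$ meets $\lesssim2^{(j-l)d}$ of the cubes $R^*$, $R\in\cald_j$. So \eqref{eq:PP} yields
\begin{align*}
\Big(\sum_{R\in\cald_j}4^{js}\osc_R(f_l)^2\Big)^{1/2}\lesssim
\begin{cases}2^{-s(l-j)}b_l,&l\geq j,\\ 2^{-(M-\tau)(j-l)}b_l,&l<j.\end{cases}
\end{align*}
Since $\osc_R$ is a seminorm, Young's inequality applies again.
\end{proof}

\section{Convergence for nodes in the support}\label{sec:convergence}

We first relate the norms $\|\cdot\|_{\calh'}$ and $\|\cdot\|_*$ by a Bernstein and a Jackson inequality, with matching factors $\sqrt n$ and $1/\sqrt n$. The first one expresses that a Whitney extension from $n$ points has only $O(n)$ essential pieces, however the points cluster. This principle is familiar from the algorithms of \cite{FK}.

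\begin{prop}[Bernstein inequality]\label{prop:bernstein}
Every rule $\lambda$ with at most $n$ nodes satisfies $\|\lambda\|_*\lesssim\sqrt n\,\|\lambda\|_{\calh'}$.
\end{prop}
\begin{proof}
Let $Y$ be the set of nodes and $\|g\|_{C^s}\leq1$. It suffices to find $f\in\calh$ with $f=g$ on $Y$ and $\|f\|_{\calh}^2\lesssim n$.

Let $\cald_j(Y)$ be the set of $R\in\cald_j$ for which $2R$ meets $Y$. For each such cube choose $y_R\in2R\cap Y$, and put $P_R:=T_{y_R}g$. Let $\mathcal C_j$ be the set of pairs $(R,R')\in\cald_j(Y)\times\cald_{j-1}(Y)$ with $2R\cap2R'\neq\emptyset$ and $y_R\neq y_{R'}$. Such a pair has $\Delta:=|y_R-y_{R'}|\lesssim2^{-j}$, so $\mathcal C_j$ is empty for large $j$. Define
\begin{align*}
G_j:=\sum_{R\in\cald_j(Y)}\varphi_RP_R,\qquad
f:=G_0+\sum_{j\geq1}\ \sum_{(R,R')\in\mathcal C_j}\varphi_R\varphi_{R'}(P_R-P_{R'}).
\end{align*}
On $Y$ the inner sum equals $G_j-G_{j-1}$, and $G_j=g$ on $Y$ for large $j$. Hence $f=g$ on $Y$.

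The function $G_0$ is a sum of $\lesssim n$ atoms of level $0$. For a pair in $\mathcal C_j$, Taylor's theorem gives $|\partial^\alpha(P_R-P_{R'})(y_R)|\lesssim\Delta^{s-|\alpha|}$ for $|\alpha|\leq k$. Expanding around $y_R$, we obtain $|\partial^\alpha(P_R-P_{R'})|\lesssim(2^j\Delta)^\sigma2^{j(|\alpha|-s)}$ on $2R$ for $|\alpha|\leq M$. So the corresponding term of $f$ is $(2^j\Delta)^\sigma$ times an atom of level $j$, and Proposition \ref{prop:atoms} gives
\begin{align}\label{eq:pairs}
\|f\|_{\calh}^2\lesssim n+\sum_{j\geq1}\sum_{(R,R')\in\mathcal C_j}\big(2^j|y_R-y_{R'}|\big)^{2\sigma}.
\end{align}

To bound this sum, enumerate $Y$ so that each $y_b$ has maximal distance $r_b$ from $\{y_1,\dots,y_{b-1}\}$, with $r_1:=\infty$. The $r_b$ do not increase, and for every $\rho>0$ each point of $Y$ lies within distance $\rho$ of some $y_b$ with $r_b>\rho$. Given a pair in $\mathcal C_j$, apply this to $y_R$ and $y_{R'}$ with $\rho:=\Delta/3$. We obtain two distinct points $y_a,y_b$, say with $a<b$, and we assign the pair to $b$. Then
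\begin{align*}
\Delta/3<r_b\leq|y_a-y_b|\leq5\Delta/3,\qquad|y_b-y_R|\leq4\Delta/3\lesssim2^{-j}.
\end{align*}
Thus only boundedly many pairs of each level $j$ are assigned to a given $b$, and none unless $2^jr_b\lesssim1$. Each of them contributes $\lesssim(2^jr_b)^{2\sigma}$ to \eqref{eq:pairs}. The sum over $j$ is geometric, so each $b$ contributes $\lesssim1$.
\end{proof}

The second inequality combines Maurey's argument with the dual form of the finiteness principle, which appears in \cite[Theorem 1.3]{Bru}.

\begin{prop}[Jackson inequality]\label{prop:jackson}
Let $\lambda$ be a rule with nodes in a finite set $E$, and let $\kappa(E):=\sup_{\|f\|_{\calh}\leq1}\|f\|_{C^s(E)}$. Then
\begin{align*}
e_{Dm}(\lambda,E)\leq c_F\,\kappa(E)\,m^{-1/2}\|\lambda\|_*\qquad\text{for all }m\in\N.
\end{align*}
\end{prop}
\begin{proof}
Let $A$ be the set of rules $a$ with at most $D$ nodes, all in $E$, and with $\|a\|_*\leq1$. It is compact and symmetric. By finite dimensional duality, $\max_{a\in A}a(f)$ equals the maximum in Theorem \ref{th:fefferman} a). Hence for all $f\in\R^E$
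\begin{align*}
\lambda(f)\leq\|\lambda\|_*\|f\|_{C^s(E)}\leq c_F\|\lambda\|_*\max_{a\in A}a(f).
\end{align*}
By the separation theorem, $\lambda$ lies in the convex hull of $c_F\|\lambda\|_*A$. Every $a\in A$ has $\|a\|_{\calh'}\leq\kappa(E)$, so Maurey's argument in $\calh'$ gives the claim.
\end{proof}

The main theorem follows by inserting the operator of Theorem \ref{th:fefferman} b) between the two inequalities.

\begin{theorem}[Comparison of restricted and unrestricted errors]\label{th:main}
Let $\mu$ be a measure with support $S$, let $m\in\N$, and let $\Theta>0$ satisfy
\begin{align}\label{eq:theta}
\frac1{\sqrt m}\sum_{n\geq m}\frac{e_n(\mu)}{\sqrt n}\leq\Theta .
\end{align}
Then, with a constant $C$ depending only on $K$,
\begin{align*}
e_{3Dm}(\mu,S)\leq
\begin{cases}
C\,\Theta,&s\notin\N,\\
C\,\Theta\sqrt{\log\left(2+\|\mu\|_{TV}/\Theta\right)},&s\in\N.
\end{cases}
\end{align*}
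\end{theorem}
\begin{proof}
We may assume $\mu\neq0$. We first approximate $\mu$ in the norm $\|\cdot\|_*$ with unrestricted nodes. Put $n_j:=2^jm$. By monotonicity,
\begin{align*}
\sqrt{n_j}\,e_{n_j}(\mu)\leq2\sum_{n_{j-1}\leq n<n_j}\frac{e_n(\mu)}{\sqrt n},\qquad j\geq1.
\end{align*}
So there are rules $\lambda_j$ with at most $n_j$ nodes and $\sum_{j\geq1}\sqrt{n_j}\,\|\mu-\lambda_j\|_{\calh'}\leq3\sqrt m\,\Theta$. For $g\in C_c^\infty(\R^d)$ we have $\lambda_j(g)\to\mu(g)$. Since $\lambda_{j+1}-\lambda_j$ has at most $3n_j$ nodes, Proposition \ref{prop:bernstein} gives
\begin{align*}
|(\mu-\lambda_1)(g)|\leq\sum_{j\geq1}\|\lambda_{j+1}-\lambda_j\|_*\|g\|_{C^s}\lesssim\sqrt m\,\Theta\,\|g\|_{C^s}.
\end{align*}
By mollification and cutoff, any $g\in C^s$ is a locally uniform limit of functions in $C_c^\infty(\R^d)$ with $C^s$-norm $\lesssim\|g\|_{C^s}$. As $\mu-\lambda_1$ is a measure, we can pass to the limit and obtain
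\begin{align}\label{eq:holder_error}
\|\mu-\lambda_1\|_*\lesssim\sqrt m\,\Theta .
\end{align}

Next we discretize $\mu$. Let $\gamma:=\min\{s,1\}/2$ and $h:=\min\{1,(\Theta/\|\mu\|_{TV})^{1/\gamma}\}$, and let $E$ be a maximal $h$-separated subset of $S$. Let $\mu_h$ be the image of $\mu$ under a measurable map that sends each point of $S$ to a nearest point of $E$. The unit balls of $\calh$ and $C^s$ are uniformly H\"older continuous with exponent $\gamma$, so
\begin{align}\label{eq:discretization}
\|\mu-\mu_h\|_{\calh'}+\|\mu-\mu_h\|_*\lesssim h^\gamma\|\mu\|_{TV}\leq\Theta .
\end{align}

Now we move the nodes of $\lambda_1$. With $\mathcal E$ from Theorem \ref{th:fefferman} b), the functional $\lambda(g):=\lambda_1(\mathcal E(g|_E))$ is a rule with at most $2Dm$ nodes, all in $E$. Since $\mu_h$ is supported in $E$, we have
\begin{align*}
(\mu_h-\lambda)(g)=(\mu_h-\lambda_1)\big(\mathcal E(g|_E)\big)\qquad\text{for all }g\in C^s.
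\end{align*}
With \eqref{eq:holder_error} and \eqref{eq:discretization} it follows that $\|\mu_h-\lambda\|_*\leq c_F\|\mu_h-\lambda_1\|_*\lesssim\sqrt m\,\Theta$.

Finally, Proposition \ref{prop:jackson} provides a rule $\lambda'$ with at most $Dm$ nodes in $E$ and $\|\mu_h-\lambda-\lambda'\|_{\calh'}\lesssim\kappa(E)\Theta$. By \eqref{eq:discretization}, the rule $\lambda+\lambda'$ approximates $\mu$ with error $\lesssim(1+\kappa(E))\Theta$. Proposition \ref{prop:local} a) bounds $\kappa(E)$ as required.
\end{proof}

\begin{cor}[Outside nodes do not improve the order]\label{cor:rates}
Let $\mu$ be a measure with support $S$, and let $t>1/2$ and $b\in\R$. If $s\notin\N$, then
\begin{align*}
e_n(\mu)=O\big(n^{-t}(\log n)^b\big)\quad\Longleftrightarrow\quad e_n(\mu,S)=O\big(n^{-t}(\log n)^b\big).
\end{align*}
If $s\in\N$, the left hand side implies the right hand side with $b+1/2$ in place of $b$. For every $s$, if $e_n(\mu)=O(\exp(-cn^a))$ with $a,c>0$, then $e_n(\mu,S)=O(\exp(-c'n^a))$ for some $c'>0$.
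\end{cor}
\begin{proof}
Clearly $e_n(\mu)\leq e_n(\mu,S)$. Conversely, for large $m$ the bound \eqref{eq:theta} holds with $\Theta$ a constant multiple of $m^{-t}(\log m)^b$ or of $\exp(-cm^a/2)$, respectively. Apply Theorem \ref{th:main} with $m:=\lfloor n/(3D)\rfloor$.
\end{proof}

The condition $t>1/2$ excludes nothing, because every measure satisfies $e_n(\mu,S)=O(n^{-\tau/d})$ by \cite{KS}. The corollary shows that any faster order is found in the support too, whether it stems from concentration of the measure or from cancellation.

\begin{rem}[Compression of quadrature rules]
Let $s\notin\N$, $t>1/2$, and let $\mu$ be a rule with $e_n(\mu)\leq Bn^{-t}$ for all $n\in\N$. By Theorem \ref{th:main}, for each $n\geq3D$ some set of at most $n$ of its own nodes, with optimal weights, has error at most $C_tBn^{-t}$. The constant $C_t$ depends only on $K$ and $t$.
\end{rem}

\section{Optimality of the comparison}\label{sec:optimality}

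In this section $d\geq2$, $s>1$ and $s\notin\N$. We write $\mathbf e_1,\dots,\mathbf e_d$ for the unit vectors and put $t_i:=2^{-i}$. Our examples use points on the curve $t\mapsto t\mathbf e_1+t^s\mathbf e_2$. For $1<s<2$ this is the configuration with which Fefferman, Israel and Luli \cite{FIL} ruled out Sobolev extension operators of bounded depth. Each of these points carries a fixed amount of information on $\partial_2f(0)$, whereas two unrestricted nodes determine this derivative to any accuracy.

Fix $u\in C_c^\infty(\R^d)$ with $u(x)=x_2$ near $[0,1]^d$, and let $n_0:=\binom{k+d}{d}$.

\begin{theorem}[The tail sum is attained]\label{th:sharp}
There is $c>0$, depending only on $K$, with the following property. Let $\{a_n\}$ be a positive nonincreasing sequence, and let $\mathcal M$ be the set of positive rules $\mu$ on $[0,1]^d$ with $e_n(\mu)\leq a_n$ for all $n\geq n_0$. Then
\begin{align*}
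\sup_{\mu\in\mathcal M}e_m(\mu,\supp\mu)\geq\frac c{\sqrt m}\sum_{n\geq4m}\frac{a_n}{\sqrt n}\qquad\text{for all }m\geq n_0 .
\end{align*}
In particular, the supremum is infinite if the series diverges.
\end{theorem}
\begin{proof}
Fix $J\in\N$. For $1\leq j\leq J$ let $m_j:=2^jm$ and $b_j:=a_{2m_j}$, and let $b_{J+1}:=0$. Divide an initial segment of $\N$ into consecutive blocks $I_1,\dots,I_J$ with $|I_j|=m_j$, so that $\max I_j=2m_j-2m$. Define
\begin{align*}
z_i:=t_i\mathbf e_1+t_i^s\mathbf e_2,\qquad
c_i:=\frac{b_j-b_{j+1}}{\sqrt{m_j}}\ \ (i\in I_j),\qquad
\mu:=\sum_ic_it_i^{-s}\delta_{z_i}.
\end{align*}

We first show that $e_n(\mu)\lesssim a_n$ for $n\geq n_0$. With $r:=n-n_0$ we have
\begin{align*}
\mu(f)=\sum_{i\leq r}c_it_i^{-s}f(z_i)+\sum_{i>r}c_it_i^{-s}T_0f(z_i)+\sum_{i>r}c_it_i^{-s}(f-T_0f)(z_i).
\end{align*}
The second sum is a limit in $\calh'$ of rules with $n_0$ nodes. Indeed, let $Z$ be a set of $n_0$ points that is unisolvent for polynomials of degree $k$. Since $|f-T_0f|\lesssim h^s\|f\|_{\calh}$ on $hZ$, the coefficients of the polynomial interpolant of $f$ on $hZ$ differ from those of $T_0f$ by $O(h^\sigma\|f\|_{\calh})$ as $h\to0$. If the third sum is not empty, let $I_j$ be the block that contains $r+1$. Then $n\leq2m_j$, and Proposition \ref{prop:local} b) gives
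\begin{align*}
e_n(\mu)\lesssim\Big(\sum_{i>r}c_i^2\Big)^{1/2}\leq\Big(\sum_{l=j}^J(b_l-b_{l+1})^2\Big)^{1/2}\leq b_j\leq a_n .
\end{align*}
So a fixed multiple of $\mu$ belongs to $\mathcal M$.

Now let $X=\{z_i:i\in I\}$ with $|I|\leq m$, and put
\begin{align*}
f:=u-\sum_{i\in I}t_i^s\,\psi\big((\cdot-z_i)/t_i\big).
\end{align*}
The summands are atoms of different levels, so $\|f\|_{\calh}\lesssim\sqrt m$. Since $|z_i-z_l|\geq t_i/2$ for $l\neq i$, we have $f|_X=0$ and $f(z_i)=t_i^s$ for $i\notin I$. At least half of each block lies outside $I$, and summation by parts gives
\begin{align*}
\mu(f)=\sum_{i\notin I}c_i\geq\frac12\sum_{j=1}^J\sqrt{m_j}\,(b_j-b_{j+1})
\gtrsim\sum_{j=1}^J\sqrt{m_j}\,b_j\gtrsim\sum_{4m\leq n<4m_J}\frac{a_n}{\sqrt n}.
\end{align*}
The claim follows from \eqref{eq:fooling} as $J\to\infty$.
\end{proof}

\begin{rem}[The Monte Carlo order is the threshold]
The choice $a_n:=1$ shows that no inequality $e_{Cn}(\mu,S)\leq Ce_n(\mu)$ holds uniformly, even for probability measures. The choice $a_n:=n^{-t}$, together with Theorem \ref{th:main}, shows that the bounds $e_n(\mu)\leq n^{-t}$, $n\geq n_0$, control the restricted errors uniformly in $\mu$ if and only if $t>1/2$.
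\end{rem}

One could hope to extend Theorem \ref{th:main} to all functionals that can be approximated by sampling on $S$, that is, with $v_L\in\overline{V(S)}$. A variant of the same example shows that this is impossible.

\begin{prop}[Functionals that are not measures]\label{prop:nonmeasure}
Let $L(f):=\partial_2f(0)$, so that $e_2(L)=0$. For every sequence $\varepsilon_m\to0$ there is a compact set $S$ such that $e_m(L,S)\to0$, but $e_m(L,S)\geq\varepsilon_m$ for all large $m$.
\end{prop}
\begin{proof}
Choose a nonincreasing sequence $\theta_i\in(0,1]$ such that $\sum_i\theta_i^2$ diverges, but so slowly that $\varepsilon_m^2\sum_{i\leq m}\theta_i^2\to0$. Let $S$ consist of the origin and the points $z_i:=t_i\mathbf e_1+\theta_it_i^s\mathbf e_2$ and $z_i':=\frac32t_i\mathbf e_1$, $i\in\N$.

Let $f\in\calh$ vanish on $S$. Then $T_0f(z_i')=O(t_i^s)$, and since $k<s$, the polynomial $T_0f$ vanishes on the first axis. Hence $T_0f(z_i)=\theta_it_i^s(L(f)+O(t_i))$. By Proposition \ref{prop:local} b), the series $\sum_i\theta_i^2|L(f)+O(t_i)|^2$ converges, which forces $L(f)=0$. Thus $v_L\in\overline{V(S)}$ and $e_m(L,S)\to0$.

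If $X\subset S$ and $|X|\leq m$, then $f:=u-\sum_{z_i\in X}\theta_it_i^s\psi((\cdot-z_i)/t_i)$ vanishes on $X$. Moreover $L(f)=1$ and $\|f\|_{\calh}^2\lesssim1+\sum_{i\leq m}\theta_i^2$. Now apply \eqref{eq:fooling}.
\end{proof}

\section{Number of nodes for a single accuracy}\label{sec:single}

We now suppose that only one unrestricted error $e_n(\mu)\leq\varepsilon$ is known. By Theorem \ref{th:sharp} a normalization is then necessary, and we assume
\begin{align}\label{eq:normalization}
S=\supp\mu\subset[0,1]^d,\qquad\|\mu\|_{TV}\leq1 .
\end{align}
The general bound of \cite{KS} reaches the accuracy $\varepsilon$ with $O(\varepsilon^{-d/\tau})$ nodes in $S$. We show that the cost of staying in the support is governed by the smaller exponent
\begin{align*}
p_*:=\frac{d-1}{\tau-1/2},
\end{align*}
which is that of integration over a hypersurface. The reason is that outside nodes help only where $S$ is close to the zero set of a polynomial. In the next theorem and its proof, constants may also depend on $p$.

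\begin{theorem}[Upper bound for a single accuracy]\label{th:single}
For every $p>p_*$ there is $C>0$ with the following property. If $\mu$ satisfies \eqref{eq:normalization}, $n\in\N$, $0<\varepsilon\leq1$ and $e_n(\mu)\leq\varepsilon$, then $e_m(\mu,S)\leq C\varepsilon$ for all $m\geq Cn\varepsilon^{-p}$.
\end{theorem}
\begin{proof}
Choose $\beta>d-1$ with $\beta/(s+\beta/2)\leq p$, and let $J\geq0$ be the least integer with $2^{-J(s+\beta/2)}\leq\varepsilon$. Then $2^{\beta J}\lesssim\varepsilon^{-p}$. Let $Y$ be a set of at most $n$ nodes whose weight-optimal rule has error at most $2\varepsilon$.

\emph{Thin cubes.} Let $R\in\cald_j$ and $P\in\PP$ with $\|P\|_{L_\infty(R^*)}=1$. The $r$-neighbourhood of the zero set of a nonzero polynomial of bounded degree has volume $O(r)$ in a fixed ball, uniformly in the polynomial \cite{Wongkew}. So the zero set of $P$ meets $O(2^{q(d-1)})$ of the closed dyadic cubes of level $j+q$ in $R^*$. Fix $q\in\N$ so that this number is at most $2^{q\beta}$. By compactness of the unit sphere of $\PP$ and by scaling, there is $\theta>0$, independent of $P$ and $R$, such that the set $\{|P|\leq\theta\}$ obeys the same bound.

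We call $R$ \emph{thin} if $|P|\leq\theta$ on $S\cap R^*$ for some such $P$. For every $R$, choose a set $Z_R\subset S\cap R^*$ of Fekete points for the restriction of $\PP$ to $S\cap R^*$. Thus $|Z_R|\leq\dim\PP$ and $\max_{S\cap R^*}|P|\leq\dim\PP\cdot\max_{Z_R}|P|$ for all $P\in\PP$. Applying this to a best approximation of $f$ on $R^*$, we see that $f|_{Z_R}=0$ implies
\begin{align}\label{eq:fekete}
|f|\lesssim\osc_R(f)\quad\text{on $S\cap R^*$, and on all of $R^*$ if $R$ is not thin.}
\end{align}

\emph{Selection of the nodes.} Put $w_{-1}:=1$. For $0\leq j\leq J$, let $\cala_j$ be the set of $R\in\cald_j$ such that $2R$ contains a point of $S\cup Y$ at which $w_{j-1}\neq0$. Let $\calb_j$ be the set of $R\in\cala_j$ that are thin or for which $2R$ meets $Y$, and define
\begin{align*}
w_j:=w_{j-1}\sum_{R\in\calb_j}\varphi_R,\qquad X:=\bigcup_{j=0}^J\ \bigcup_{R\in\cala_j}Z_R .
\end{align*}
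Then $0\leq w_j\leq1$ and $w_j=1$ on $Y$. The Leibniz rule gives $|\partial^\alpha w_j|\leq(C\sum_{l\leq j}2^l)^{|\alpha|}\lesssim2^{j|\alpha|}$ for $|\alpha|\leq M$.

To count the nodes, let $x\in S$ with $w_{j-1}(x)\neq0$. For each $l<j$ there is $R_l\in\calb_l$ with $x\in2R_l$. Let $i\in\{0,\dots,j\}$ be minimal such that $R_i,\dots,R_{j-1}$ are all thin. Either $i=0$ or $2R_{i-1}$ meets $Y$, so $x$ lies in one of $\lesssim n$ cubes of $\cald_i$ that do not depend on $x$. For $i\leq l<j$, the cube of $\cald_l$ containing $x$ lies in $R_l^*$, so at most $2^{q\beta}$ of its subcubes of level $l+q$ meet $S$. Using this for $l=i,i+q,\dots$, we find that the points $x$ with a given $i$ occupy $\lesssim n2^{\beta(j-i)}$ cubes of $\cald_j$. Summing over $i$ and adding the cubes near $Y$ gives $|\cala_j|\lesssim n2^{\beta j}$. Therefore $|X|\lesssim n2^{\beta J}$.

\emph{The error.} Let $\|f\|_{\calh}\leq1$ and $f|_X=0$. Let $P_R\in\PP$ be a best approximation of $f$ on $R^*$, and $F_j:=\sum_{R\in\cald_j}\varphi_RP_R$. By Proposition \ref{prop:local} c), $F_j\to f$ uniformly. Define
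\begin{align}\label{eq:g}
g:=\sum_{j=0}^J\ \sum_{R\in\cala_j\setminus\calb_j}w_{j-1}\varphi_RF_j+\sum_{l\geq1}\big(1-w_{\min\{l-1,J\}}\big)(F_l-F_{l-1}).
\end{align}
The cubes in the first sum are not thin. By \eqref{eq:fekete}, every polynomial $P_{R'}$ with $R'\in\cald_j$ and $2R'\cap2R\neq\emptyset$ is therefore $\lesssim\osc_R(f)+\osc_{R'}(f)$ in modulus on $2R$. In the second sum we write $F_l-F_{l-1}=\sum\varphi_R\varphi_{R'}(P_R-P_{R'})$ with $R\in\cald_l$, $R'\in\cald_{l-1}$ and $2R\cap2R'\neq\emptyset$. Here $P_R-P_{R'}$ obeys the same bound on $2R$. By Markov's inequality for polynomials, \eqref{eq:g} is thus a sum of atoms, with coefficients $2^{js}(\osc_R(f)+\osc_{R'}(f))$ on level $j$. Propositions \ref{prop:atoms} and \ref{prop:local} c) give $\|g\|_{\calh}\lesssim1$.

On $S\cup Y$ we have $w_{j-1}\sum_{R\in\cala_j\setminus\calb_j}\varphi_R=w_{j-1}-w_j$, and hence
\begin{align*}
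g=\sum_{j=0}^J(w_{j-1}-w_j)\Big(F_j+\sum_{l>j}(F_l-F_{l-1})\Big)=(1-w_J)f\qquad\text{on }S\cup Y.
\end{align*}
In particular $g|_Y=0$, and \eqref{eq:fooling} gives $|\mu((1-w_J)f)|=|\mu(g)|\lesssim\varepsilon$.

The remaining measure $w_J\mu$ has total variation at most one and is supported in $S\cap\bigcup_{R\in\calb_J}2R$. On this set $|f|\lesssim2^{-Js}$, by \eqref{eq:fekete} and Proposition \ref{prop:local} c). So point evaluations there have norm $\lesssim2^{-Js}$ in the dual of the Hilbert space $\{f\in\calh:f|_X=0\}$. By Maurey's argument in this dual, a rule with $\lceil2^{\beta J}\rceil$ nodes in $S$ approximates $w_J\mu$ with error $\lesssim2^{-J(s+\beta/2)}\leq\varepsilon$. If $f$ vanishes at these nodes too, then $|\mu(f)|\lesssim\varepsilon$. We have used $\lesssim n\varepsilon^{-p}$ nodes, and \eqref{eq:fooling} completes the proof.
\end{proof}

For the lower bound we use a slightly roughened hyperplane. The measure is close to an average of the normal derivative, which nodes in the support can detect only if there are very many of them.

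\begin{theorem}[Lower bound for a single accuracy]\label{th:single_lower}
Let $d\geq2$ and $\tau>3/2$. For every $A\geq1$ there are $n\in\N$ and $c>0$ such that, for arbitrarily small $\varepsilon>0$, some rule $\mu$ with \eqref{eq:normalization} satisfies
\begin{align*}
e_n(\mu)\leq\varepsilon\qquad\text{and}\qquad e_m(\mu,S)\geq A\varepsilon\quad\text{for all }m\leq c\,\varepsilon^{-p_*}.
\end{align*}
\end{theorem}
\begin{proof}
Let $0\leq I\leq J$ be integers. The implied constants below depend on neither of them. Put
\begin{align*}
h:=2^{-J},\qquad B:=2^{I(\tau-3/2)},\qquad\eta:=Bh^{\tau-1/2}\leq h.
\end{align*}
Let $Z$ consist of the $N:=h^{1-d}$ points of $h\mathbb Z^d$ in $[0,1)^{d-1}\times\{0\}$, and define
\begin{align*}
\lambda_z(f):=f(z+\eta\mathbf e_d)+\sum_{l=1}^M(-1)^l\binom Ml f\Big(z+\frac{lh}{2M}\mathbf e_1\Big),\qquad
\mu:=\frac1{2^MN}\sum_{z\in Z}\lambda_z .
\end{align*}
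Then \eqref{eq:normalization} holds. Differences of order $M$ annihilate $\PP$, so $\lambda_z(P)=P(z+\eta\mathbf e_d)-P(z)$ for $P\in\PP$.

Let $Y$ contain a scaled copy of a fixed $\PP$-unisolvent set in each cube of $\cald_I$ inside $[0,1)^d$. Its size $n$ does not depend on $J$. Let $\|f\|_{\calh}\leq1$ and $f|_Y=0$. For $z\in Z$, let $R_j(z)\in\cald_j$ be the cube containing $z$, and let $P_j\in\PP$ be a best approximation of $f$ on $R_j(z)^*$. Since $f|_Y=0$, we have $|P_I|\lesssim\osc_{R_I(z)}(f)$ on $R_I(z)$. Write $f=(f-P_J)+P_I+\sum_{I<j\leq J}(P_j-P_{j-1})$, and apply Markov's inequality to each polynomial on its own cube. This gives
\begin{align*}
|\lambda_z(f)|\lesssim\osc_{R_J(z)}(f)+\eta\sum_{j=I}^J2^j\osc_{R_j(z)}(f).
\end{align*}
As $z$ runs through $Z$, the cube $R_j(z)$ takes $2^{j(d-1)}$ values equally often. By the Cauchy--Schwarz inequality and Proposition \ref{prop:local} c), the average of $\osc_{R_j(z)}(f)$ over $Z$ is $\lesssim2^{-js-j(d-1)/2}=2^{-j(\tau-1/2)}$. Since $\tau>3/2$,
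\begin{align*}
|\mu(f)|\lesssim h^{\tau-1/2}+\eta\sum_{j\geq I}2^{-j(\tau-3/2)}\lesssim h^{\tau-1/2}.
\end{align*}
Thus $e_n(\mu)\leq\varepsilon:=C_1h^{\tau-1/2}$, with $C_1$ depending only on $K$.

Now let $X\subset S$ with $|X|\leq N/(2B^2)$, and let $X'$ be the set of points of $X$ at height $\eta$. Fix $u\in C_c^\infty(\R^d)$ with $u(x)=x_d$ on $[0,1]^d$, and put
\begin{align*}
f:=u-\eta\sum_{x\in X'}\psi\big(2M(\cdot-x)/h\big).
\end{align*}
The set $S$ is $h/(2M)$-separated, so $f|_X=0$ and $f=u$ on $S\setminus X'$. Proposition \ref{prop:atoms} gives
\begin{align*}
\|f\|_{\calh}\lesssim1+\eta h^{-s}\sqrt{|X|}=1+B\sqrt{|X|/N}\leq2 .
\end{align*}
At least $N/2$ of the points at height $\eta$ are not in $X$, so $\mu(f)\geq2^{-M-1}\eta$. By \eqref{eq:fooling}, $e_m(\mu,S)\gtrsim B\varepsilon$ for all $m\leq N/(2B^2)$, where $N=(\varepsilon/C_1)^{-p_*}$. It remains to fix $I$ large enough in terms of $A$, and to let $J\to\infty$.
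\end{proof}

\section{Future work}

We do not know whether the logarithm in Theorem \ref{th:main} is needed for $s\in\N$, or what the optimal form of the tail sum is for $s<1$ or $d=1$. The exponent of Section \ref{sec:single} remains undetermined for $d=2$ and $\tau\leq3/2$. Our results concern optimal rules, and we have not tracked how the constants grow with the dimension. It would be useful to know whether the errors of the greedy algorithm of \cite{SKH}, run on the support and on a larger domain, can be compared in a similar way.

\end{document}
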